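# On the Necessity of Graph Convolution for Stability under Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional networks (GCNs) are stable under edge rewiring: their output moves by at most a multiple of the spectral norm of the change in the normalised adjacency matrix. Similar guarantees have been sought for other models, but the known conditions are only sufficient. In this work we prove a converse. We consider arbitrary bounded models that look $L$ hops around each node of a weighted graph and are unaffected by cloning nodes. Such a model is stable if and only if it is a uniform limit of $L$-layer GCNs with Lipschitz node-wise maps. Suppose that perturbations of size $\epsilon$ in the graph and the features move the output of a stable model by at most $\omega$. Then a single GCN, whose Lipschitz constants have product $O(1/\epsilon)^{L+1}$, reproduces the model on every graph with root mean square error $O(\log(2/\epsilon))^L\,\omega$. The constants depend on neither the graph nor the feature dimension, and the exponent $L+1$ is optimal.

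## 1 Introduction

There are many ways to compute a node representation from a neighbourhood. A GCN alternates node-wise maps with a fixed linear average over neighbours [3]. Other models use attention, messages that depend on both ends of an edge, or statistics of subgraphs. Observed graphs are noisy and can be manipulated, so the choice between these models depends partly on how they respond when edges change.

Kenlay, Thanou and Dong [1] studied this response for rewirings that preserve all degrees. They bounded the change in the output of a GCN by a multiple of $\|E\|_2$, where $E$ is the change in the normalised adjacency matrix. They then bounded $\|E\|_2$ by the degrees of the affected nodes and the number of rewirings at each of them. The second step does not involve the model. They therefore proposed to establish the first step for other models.

Later work has done this for individual architectures. Such results do not say how large the class of stable models is. In particular, they leave open whether a model can be stable while computing something that a GCN with moderate Lipschitz constants cannot.

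Our main goal is to determine this class. We assume only that the model is bounded, local, and unaffected by splitting a node into identical copies. We show that if it is stable, then it is close on all graphs to one GCN of the same depth, with Lipschitz constants controlled by its stability alone (Theorem 1). Hence the stable models are exactly the limits of GCNs, and the Hölder stable models are exactly those that GCNs approximate at polynomial cost (Corollary 1). We also find the price of the conversion. At fixed depth and accuracy, stability constant $q$ allows a product of Lipschitz constants $q^{L+1+o(1)}$, and some models need order $q^{L+1}$ (Proposition 4).

The central step concerns a perturbation that no nonexpansive GCN detects, although its spectral norm may be large. We reproduce its effect by a sequence of moves whose length does not depend on the graph. Each move is either small, or leaves the output exactly unchanged because of a reflection symmetry.

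## 2 Related work

Levie, Isufi and Kutyniok [4] proved linear stability for a large class of spectral filters. Gama, Bruna and Ribeiro [5] treated networks built from such filters, measuring perturbations up to relabelling. The structural bounds of [1] were extended to general edge edits in [2], and Zhang et al. [6] gave average-case bounds. Beyond GCNs, Levie [7] proved Lipschitz continuity in the cut distance when messages are finite sums of products. Gany et al. [8] recently gave bounds for graph isomorphism and attention networks. All of these works start from an architecture and deduce stability. We argue in the opposite direction.

The closest results in that direction are the universal approximation theorems of Böker et al. [9], Rauchwerger, Jegelka and Levie [10], and Amran, Gilat and Levie [11]. They approximate functions that are continuous in a metric adapted to message passing. Their proofs use compactness and the Stone–Weierstrass theorem, and do not bound the Lipschitz constants of the approximating network. Our hypothesis is stability in the spectral norm, and the model is not assumed to pass messages. Our feature space need not be compact, and the bounds are explicit.

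Several ingredients are borrowed. The link between colour refinement and tree-like covers goes back to Angluin [12], and our types are the iterated degree measures used in [9, 10]. The duality between Euclidean embeddings and Laplacians appears in [13], and smoothing by a resolvent appears in Ball's work on Lipschitz extension [14]. Mixing by averaging along matchings is used in [15]. The lower bound uses signed double covers, as in [16].

## 3 Problem formulation

A graph $\mathcal G$ has a finite node set and a symmetric matrix $A$ of non-negative rational weights. Loops are allowed, and the degrees $d_u=\sum_vA_{uv}$ are positive. We write
$$P=D^{-1}A,\qquad \Delta=D^{-1/2}AD^{-1/2},\qquad \pi_u=d_u\Big/\sum_vd_v,$$
where $D$ is the diagonal matrix of degrees. The length of a vector is $|y|$, and the operator norm is $\|\cdot\|_2$. A signal $Y$ with values in a Hilbert space has norm $\|Y\|^2=\sum_u\pi_u|y_u|^2$. The input signal $X$ takes values in a fixed subset $\mathcal X$ of the unit ball of a real Hilbert space of any dimension.

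A *rewiring* of $\mathcal G$ is a graph $\mathcal G_p$ with the same nodes and degrees. With $E=\Delta_p-\Delta$, we have $\|(P_p-P)Y\|\le\|E\|_2\|Y\|$.

To *clone* a graph, replace each node $u$ by $k_u$ copies with the same feature, and put weight $A_{uv}/(k_uk_v)$ between each copy of $u$ and each copy of $v$. Taking $k_u$ proportional to $d_u$ makes $P$ symmetric and $\pi$ uniform. Taking all $k_u=N$ replaces $P$ by $P\otimes J$, where $J$ is the $N\times N$ matrix with entries $1/N$.

A *local model* of radius $L\ge1$ assigns to each $(\mathcal G,X)$ a signal $F(\mathcal G,X)$ with values in the unit ball of $\mathbb R^c$, subject to two conditions.

- The output at $u$ depends only on the rooted isomorphism class of the ball of radius $L$ around $u$, including its features and the entries of $P$ between its nodes.
- After cloning, each copy of $u$ has the output that $u$ had.

This covers mean, maximum and attention aggregation with arbitrary message functions. It also covers statistics that detect cycles, such as $\sum_{v,w}P_{uv}\min(P_{uw},P_{vw})$.

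The *modulus of stability* of $F$ is
$$\omega(\epsilon)=\sup\big\{\|F(\mathcal G,X)-F(\mathcal G_p,X_p)\| : \|E\|_2\le\epsilon,\ \|X-X_p\|\le\epsilon\big\},$$
where $\mathcal G$ is any graph and $\mathcal G_p$ is any rewiring of it. We call $F$ *stable* if $\omega(\epsilon)\to0$ as $\epsilon\to0$. We write $\omega^0$ for the same supremum with $X_p=X$.

A *nonexpansive network* of depth $k$ computes
$$h_0=\rho_0(X),\qquad h_i=\rho_i(X,Ph_{i-1})\quad(1\le i\le k).\tag{1}$$
Each $\rho_i$ is a 1-Lipschitz map between Hilbert spaces, applied node by node, and a pair of arguments carries the direct sum norm. An $L$-layer *GCN of gain* $\Lambda$ outputs $H=\Lambda h_L$. By rescaling, a network whose maps have Lipschitz constants $\ell_i\ge1$ has gain $\prod_i\ell_i$. We measure approximation by
$$\operatorname{dist}(F,H)=\sup_{\mathcal G,X}\|F(\mathcal G,X)-H(\mathcal G,X)\|.$$

The ReLU network of [1] takes the form (1) after dividing row $u$ of every layer by $\sqrt{d_u}$. This turns the Frobenius norm into a multiple of our norm. Its augmentation parameter is a loop weight, and its gain is the product of the norms of its weight matrices.

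We use two standard theorems repeatedly. Kirszbraun's theorem [17] extends a Lipschitz map from a subset of a Hilbert space into a Hilbert space without increasing its constant. The minimax theorem [18] exchanges the infimum and supremum of a separately continuous convex–concave function on convex sets, one of which is compact. The letter $C$ denotes absolute constants.

In Sec. 4 we show that limits of GCNs are stable. In Sec. 5 we derive the consequences of stability for an arbitrary model, and in Sec. 6 we use them to construct the approximating GCN.

## 4 Stability of convolutional networks

Sufficiency follows from the argument of [1].

**Proposition 1.** *For every local model $F$ and every $L$-layer GCN $H$ of gain $\Lambda$,*
$$\omega(\epsilon)\le2\operatorname{dist}(F,H)+(L+1)^2\Lambda\epsilon.$$

*Proof.* Put $c_0=\rho_0(0)$ and $c_k=\rho_k(0,c_{k-1})$. By induction, all values of $h_k$ lie within $\sqrt{k+1}$ of $c_k$. Let $\delta_k$ be the norm of the change in $h_k$. Since $P_p-P$ annihilates constants, $\delta_0\le\epsilon$ and $\delta_k\le\epsilon+\delta_{k-1}+\sqrt k\,\epsilon$. Thus $\delta_L\le(L+1)^2\epsilon$, and the triangle inequality finishes the proof. ∎

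For the converse we need some properties of the set of all networks. The *$0$-type* of a node $u$ is $x_u$. Its *$k$-type* is the pair $(x_u,\mu)$, where $\mu$ is the law of the $(k-1)$-type of a node drawn from row $u$ of $P$. Types are unchanged by cloning. The $k$-type determines the lower types and the value of $h_k$.

For a given $(\mathcal G,X)$, let $\mathcal H_k$ consist of the outputs of all nonexpansive networks of depth $k$. Let $\mathcal R_k$ be the set of functions $r(t,t')=|h_k(t)-h_k(t')|^2$ on pairs of $k$-types that arise from such networks.

**Lemma 1.**

*(a) $X\in\mathcal H_0$. If $h\in\mathcal H_{k-1}$, then $h$ and $Ph$ lie in $\mathcal H_k$.*

*(b) If $h\in\mathcal H_k$ and $|g_u-g_v|\le|h_u-h_v|$ for all nodes $u,v$, then $g\in\mathcal H_k$.*

*(c) $\mathcal R_k$ is convex, and compact under pointwise convergence.*

*Proof.* For (a), a layer may ignore either of its arguments. Part (b) is Kirszbraun's theorem.

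For (c), let $r$ be symmetric with zero diagonal. By Schoenberg's criterion, it is a squared Hilbert distance exactly when $r[\sigma]:=-\frac12\iint r\,d\sigma\,d\sigma\ge0$ for all finitely supported signed measures $\sigma$ of mass zero. In that case $r[\sigma]=|\int h\,d\sigma|^2$ for the corresponding embedding $h$. By Kirszbraun's theorem, a tuple $(r_0,\dots,r_k)$ of such functions comes from a network exactly when
$$r_0(x,x')\le|x-x'|^2,\qquad r_i\big((x,\mu),(x',\mu')\big)\le|x-x'|^2+r_{i-1}[\mu-\mu'].$$
All these conditions are linear, each involves finitely many coordinates, and they force $0\le r_i\le4(i+1)$. Tychonoff's theorem gives the claim. ∎

## 5 Consequences of robustness to edge rewiring

### 5.1 Reduction to message passing

Call $F$ a *message passing model* if its output at a node is a function of the node's $L$-type. No regularity of this function is assumed. The next result shows that stable models are of this kind. It also shows that for such models stability need only be tested on unweighted graphs, as in [1].

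**Proposition 2.**

*(a) A local model with $\omega^0(\epsilon)\to0$ is a message passing model.*

*(b) For a message passing model, $\omega(\epsilon)$ is at most the modulus at $2\epsilon$ computed only over simple regular graphs related by double edge swaps. The same holds for $\omega^0$.*

*Proof.* (a) Let $w,w'$ have the same $L$-type. After taking a disjoint union and cloning, they lie in one graph with node set $\Omega$ and symmetric $P$. Let $d\to\infty$ through integers for which all $dP_{uv}$ are even integers, and put $N=d^{2L+3}$.

Build a random multigraph on $\Omega\times[N]$. Join the fibres over $u\ne v$ by $dP_{uv}$ independent uniform perfect matchings. Within the fibre over $u$, use $dP_{uu}/2$ independent uniform permutations and their inverses. Give every edge weight $1/d$. Every node over $u$ then has the type of $u$.

This graph is a rewiring of its expectation $P\otimes J$. A sum of $k$ independent centred $N\times N$ matrices of norm at most one has expected norm $O(\sqrt{k\log N})$ [19]. Hence $\mathbb E\|E\|_2\to0$. Exploring a ball of radius $L$ exposes $O(d^{L+1})$ edges, each of which closes a cycle with probability $O(d^{L+1}/N)$. So the expected proportion of balls that are not trees is $O(1/d)$. Fix outcomes along which both quantities tend to zero.

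A ball that is a tree is determined by $d$ and the $L$-type of its root. Indeed, if a node at depth $0<i<L$ has $(L-i)$-type $(x,\mu)$, then the types of its children form the multiset $d\mu$ with one copy of its parent's type removed. By locality, almost all nodes over $w$ and $w'$ therefore share one output $y_d$. Comparison with the cloned graph gives $y_d\to F_w$ and $y_d\to F_{w'}$, so $F_w=F_{w'}$.

(b) Clone both graphs so that $P$ and $P_p$ are symmetric. For large and suitably divisible $N$, choose random sets $Z_{uv}=-Z_{vu}\subset\mathbb Z_N\setminus\{0,N/2\}$ of size $NP_{uv}/2$. Join $(u,i)$ to $(v,i')$ when $i'-i\in Z_{uv}$. This graph is simple and $N/2$-regular, and it preserves types.

By Hoeffding's inequality, with high probability the nontrivial Fourier coefficients of these sets are $O(\sqrt{N\log N})$. The transition matrix is then within $o(1)$ of $P\otimes J$. Do the same for $P_p$. Any two simple graphs with the same degrees are related by double edge swaps [20]. ∎

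### 5.2 Making an undetected perturbation small

A *link* on a finite set $\Omega$ is a rational doubly stochastic matrix. For the rest of Sec. 5, $P$ is a symmetric link, regarded as a graph with features $X$, and $\mathcal H_k$ refers to $(P,X)$. Cloning $N$ times replaces every link $Q$ by $Q\otimes J$ and copies every signal in $\mathcal H_k$.

A perturbation that is small on $\mathcal H_k$ can have large operator norm. We show that a few pairwise averagings of similar nodes make its operator norm small.

**Lemma 2.** *Let $U$ be a difference of two links with $\|Uh\|\le\alpha$ for all $h\in\mathcal H_k$, where $\alpha>0$. Let $0<\epsilon\le1$. After cloning, there are involutions $S_1,\dots,S_T$ of the node set, with $1\le T=T(\epsilon)\le C\log(2/\epsilon)$, such that the matrices $B_i=(I+S_i)/2$ satisfy*

*(i) $\|UB_1\cdots B_T\|_2\le\epsilon$;*

*(ii) $\|h-Mh\|\le4\alpha/\epsilon$ for every $h\in\mathcal H_k$ and every product $M$ of the $S_i$ and $B_i$.*

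*Proof.* We first dominate $U^\top U$ by a Laplacian. For weights $w_{uv}\ge0$, let $\mathcal L_w=\sum_{u<v}w_{uv}(e_u-e_v)(e_u-e_v)^\top$. With $n=|\Omega|$, our inner product gives
$$\langle h,\mathcal L_wh\rangle=\frac1n\sum_{u<v}w_{uv}|h_u-h_v|^2.$$
For each $h\in\mathcal H_k$, semidefinite duality gives
$$\inf\big\{\langle h,\mathcal L_wh\rangle:\mathcal L_w\succeq U^\top U\big\}=\max\big\{\|Ug\|^2:|g_u-g_v|\le|h_u-h_v|\text{ for all }u,v\big\},$$
where $g$ is vector valued. There is no duality gap, because $U\mathbf 1=0$ and large weights are strictly feasible on $\mathbf 1^\perp$. The right side is at most $\alpha^2$ by Lemma 1(b).

The objective on the left is bilinear in $w$ and the squared distances of $h$. By Lemma 1(c) and the minimax theorem, a single Laplacian $\mathcal L$ satisfies
$$U^\top U\preceq\mathcal L,\qquad\langle h,\mathcal Lh\rangle\le2\alpha^2\quad\text{for all }h\in\mathcal H_k.$$
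The factor 2 leaves room to increase the weights so that $\epsilon^{-2}\mathcal L$ is rational.

The resolvent $K=(I+\epsilon^{-2}\mathcal L)^{-1}$ is a symmetric link. The spectral theorem gives $K\mathcal LK\preceq\epsilon^2I/4$ and $I-K\preceq\epsilon^{-2}\mathcal L$. Therefore
$$\|UK\|_2\le\frac\epsilon2,\qquad\frac1n\sum_{u,z}K_{uz}|h_u-h_z|^2=2\langle h,(I-K)h\rangle\le\frac{4\alpha^2}{\epsilon^2}.\tag{2}$$

Next, clone $N$ times, where $N$ is even and $NK$ has integer entries. Assign $NK_{uz}$ copies of $u$ to a block named $z$. Every block has $N$ nodes. Let $\zeta$ send a node to the name of its block, and let $\Pi$ average over blocks.

Any $\Pi f$ has the form $g\circ\zeta$ with $\|g\|\le\|f\|$, and the cloned $U$ sends it to a copy of $UKg$. Thus $\|U\Pi\|_2\le\epsilon/2$. Also, (2) says that each $h\in\mathcal H_k$ is within $2\alpha/\epsilon$ of a signal that is constant on blocks. A link $M$ supported within blocks is a contraction that fixes such signals, so $\|h-Mh\|\le4\alpha/\epsilon$. This proves (ii) for any involutions that preserve the blocks.

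Finally, for every even $N$ there are three perfect matchings on $[N]$ whose sum has second largest eigenvalue at most $2\sqrt2$ [21]. Let $S_1,S_2,S_3$ act by these matchings in every block. If $\Pi f=0$, then
$$\sum_{i=1}^3\|f-B_if\|^2\ge\tfrac12(3-2\sqrt2)\|f\|^2\ge\|f\|^2/12.$$
Put $f_0=f$ and $f_i=B_if_{i-1}$. The $B_i$ are orthogonal projections, so
$$\|f-B_if\|^2\le\|f-f_i\|^2\le3\sum_{l=1}^3\|f_{l-1}-f_l\|^2=3(\|f\|^2-\|f_3\|^2).$$
Hence $\|f_3\|^2\le(1-1/108)\|f\|^2$. Repeating the three matchings $O(\log(2/\epsilon))$ times gives $\|B_1\cdots B_T-\Pi\|_2\le\epsilon/4$. Since $\|U\|_2\le2$, part (i) follows. ∎

### 5.3 Averaging nodes without changing the output

Averaging two nodes is itself a large perturbation in the spectral norm, so stability does not justify it directly. We justify it by a symmetry, after unrolling the graph into layers.

Given links $\mathbf Q=(Q_{-L+1},\dots,Q_L)$, form a graph on $\{-L,\dots,L\}\times\Omega$. Join $(i-1,u)$ to $(i,v)$ with weight $(Q_i)_{uv}$, and give $(i,u)$ the feature $x_u$. For any links, the two end layers have degree 1 and the other layers have degree 2.

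For a message passing model $F$, let $\widehat F(\mathbf Q)$ be its output on layer 0, regarded as a signal on $\Omega$. If all links equal one symmetric link $Q$, then types are preserved and $\widehat F(\mathbf Q)=F(Q,X)$.

Layer 0 has mass $1/(2L)$. Put $\hat\omega=\sqrt{2L}\,\omega$. Changing one link by $\epsilon$ in operator norm changes $\widehat F$ by at most $\hat\omega(\epsilon)$. So does changing the features of one layer by a signal of norm $\epsilon$.

**Lemma 3.** *Let $1\le j\le L$, let $S$ be an involution of $\Omega$, and put $B=(I+S)/2$. Consider the sequences*
$$(\dots,Q_{j-1},\ Q_j,\ SQ_j^\top,\ Q_{j-1}^\top,\ Q_{j-2}^\top,\dots),\qquad(\dots,Q_{j-1},\ Q_jB,\ BQ_j^\top,\ Q_{j-1}^\top,\ Q_{j-2}^\top,\dots),$$
*both ending at position $L$. Their values of $\widehat F$ differ by at most $2\hat\omega(\|X-SX\|)$.*

*Proof.* In layer $j$ of both graphs, give each pair $\{u,Su\}$ the feature of one of its members. This changes each output by at most $\hat\omega(\|X-SX\|)$. We show that the two outputs are now equal.

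Put $l=L-j$. In the first graph, exchange $(j-i,u)$ with $(j+i,u)$ for $1\le i\le l$, and exchange $(j,u)$ with $(j,Su)$. This preserves the features and weights on layers $j-l,\dots,j+l$. These determine the $l$-types in layer $j$. So $(j,u)$ and $(j,Su)$ have the same $l$-type in the first graph.

We claim that $(i,u)$ has the same $k$-type in both graphs whenever $k\le l+|i-j|$. This is clear for $k=0$. For $k\ge1$, the $(k-1)$-types in the adjacent layers agree by induction. There are three cases.

- If $|i-j|\ge2$, the transition row of $(i,u)$ is the same in both graphs.
- If $|i-j|=1$, the second graph only redistributes probability within pairs of layer $j$. The members of a pair have the same $(k-1)$-type, because $k-1\le l$.
- If $i=j$, the new row is the average of the old rows of $(j,u)$ and $(j,Su)$. These induce the same law on $(k-1)$-types, because $k\le l$.

Taking $i=0$ and $k=L$ finishes the proof. ∎

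To use Lemma 3 we must replace the links beyond layer $j$ by a reflected copy of the earlier links. That replacement is a shorter instance of the same problem, which permits an induction. For $\epsilon_0,\dots,\epsilon_L\in(0,1]$, define
$$\kappa_m=\prod_{i=0}^m\frac{\epsilon_i}{24},\qquad\eta_0=\hat\omega(\epsilon_0),\qquad\eta_m=10\,T(\epsilon_m)\,\eta_{m-1}+\hat\omega(\epsilon_m).\tag{3}$$

**Proposition 3.** *Let $F$ be a message passing model and $P'$ a symmetric link. If $\|(P'-P)h\|\le\kappa_L$ for all $h\in\mathcal H_{L-1}$, then*
$$\|F(P,X)-F(P',X)\|\le2\eta_L.$$

*Proof.* Call a link $Q$ *$m$-close* if $\|(Q-P)h\|\le\kappa_m$ and $\|(Q^\top-P)h\|\le\kappa_m$ for all $h\in\mathcal H_{m-1}$. Every link counts as $0$-close. An $m$-close link is $(m-1)$-close, and closeness is preserved by transposition and cloning. We prove the following for $0\le m\le L$, simultaneously for all $(\Omega,P,X)$.

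> $(*_m)$ If two sequences of $m$-close links differ only in their last $m$ positions, then their values of $\widehat F$ differ by at most $\eta_m$.

The case $m=0$ is trivial. Assume $(*_{m-1})$, and put $j=L-m+1$. Let $Q$ and $Q'$ be the links in position $j$ of the two sequences. Using their common initial segment, define
$$f(R)=\widehat F(Q_{-L+1},\dots,Q_{j-1},R,P,\dots,P).$$
By $(*_{m-1})$, the two outputs are within $\eta_{m-1}$ of $f(Q)$ and $f(Q')$ respectively.

Apply Lemma 2 with $U=Q-Q'$, $k=m-1$, $\alpha=2\kappa_m$ and $\epsilon=\epsilon_m$, and pass to the cloned node set. Part (ii) holds with the bound
$$\delta=8\kappa_m/\epsilon_m=\kappa_{m-1}/3\le\epsilon_0.$$

Let $R$ be $m$-close, and let $M,M'$ be products of the $S_i$ and $B_i$. Then $M'RM$ is $(m-1)$-close. For $m=1$ there is nothing to check. Otherwise, if $h\in\mathcal H_{m-2}$, then $h$ and $Ph$ lie in $\mathcal H_{m-1}$, and
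$$\|(M'RM-P)h\|\le\|Mh-h\|+\|(R-P)h\|+\|M'Ph-Ph\|\le2\delta+\kappa_m\le\kappa_{m-1}.$$
The same calculation applies to the transpose.

Put $R_0=Q$ and $R_i=R_{i-1}B_i$. Apply Lemma 3 with $R_{i-1}$ in position $j$ and with $S=S_i$. By the preceding paragraph, every link in its two sequences is $(m-1)$-close. By $(*_{m-1})$, their outputs are within $\eta_{m-1}$ of $f(R_{i-1})$ and $f(R_i)$ respectively. Since $\|X-S_iX\|\le\delta\le\epsilon_0$,
$$\|f(R_{i-1})-f(R_i)\|\le2\eta_{m-1}+2\hat\omega(\epsilon_0)\le4\eta_{m-1}.$$
The same holds starting from $Q'$. After $T$ steps, the two resulting links differ by at most $\epsilon_m$ in operator norm, by Lemma 2(i). The total change is at most
$$2\eta_{m-1}+8T\eta_{m-1}+\hat\omega(\epsilon_m)\le\eta_m.$$
This proves $(*_m)$.

Both $P$ and $P'$ are $L$-close. Start with all links equal to $P$, and use $(*_L)$ to replace the last $L$ by $P'$. Reverse the order of the layers, and use $(*_L)$ again to replace the others. ∎

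## 6 Characterisation of stable models

### 6.1 Approximation by a GCN

We now convert Proposition 3 into a single network that works on all graphs.

**Theorem 1.** *Let $F$ be a stable local model, or any message passing model, of radius $L$. For all $\epsilon_0,\dots,\epsilon_L\in(0,1]$ there is an $L$-layer GCN $H$ of gain $4/\kappa_L$ with $\operatorname{dist}(F,H)\le3\eta_L$. In particular, for every $\epsilon\in(0,1]$ there is one with*
$$\Lambda=4\left(\frac{24}{\epsilon}\right)^{L+1},\qquad\operatorname{dist}(F,H)\le\left(C\log\frac2\epsilon\right)^L\omega(\epsilon).\tag{4}$$

*Proof.* By Proposition 2(a), $F$ is a message passing model. Put $\Lambda=4/\kappa_L$. We first treat one graph $(\mathcal G,X)$, writing $F_u$ for the output at $u$ and evaluating each $r\in\mathcal R_L$ on nodes through their types.

*Step 1: an inequality for couplings.* Let $\nu$ be a distribution on pairs of nodes with both marginals equal to $\pi$. Put $\theta^2=\max_{r\in\mathcal R_L}\mathbb E_\nu\,r(u,v)$. We claim that
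$$\mathbb E_\nu|F_u-F_v|^2\le9\eta_L^2+\Lambda^2\theta^2.\tag{5}$$
The left side is at most 4, so we may assume $\theta\le\kappa_L/2$. It suffices to treat rational $\nu$, since these are dense and both sides are continuous.

Choose $n$ so that $n\nu$ has integer entries, and let $\Omega$ contain $n\nu_{uv}$ elements labelled $(u,v)$. The first labels make $\Omega$ a clone $(P,X)$ of the given graph. The second labels make it another clone $(P',X')$. Both $P$ and $P'$ are symmetric links.

The outputs of any nonexpansive network of depth at most $L$ on these two clones differ by at most $\theta$. In particular, $\|X-X'\|\le\theta\le\epsilon_0$. If $h$ and $h'$ are the two outputs of a network of depth $L-1$, then
$$\|(P'-P)h\|\le\|P'(h-h')\|+\|P'h'-Ph\|\le2\theta\le\kappa_L.$$
Proposition 3 gives $\|F(P,X)-F(P',X')\|\le2\eta_L+\omega(\epsilon_0)\le3\eta_L$. This proves (5).

*Step 2: a network for one graph.* By (5) and the minimax theorem, one $h\in\mathcal H_L$ satisfies
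$$\mathbb E_\nu\big[|F_u-F_v|^2-\Lambda^2|h_u-h_v|^2\big]\le9\eta_L^2\quad\text{for all }\nu.$$
Apply duality for the transportation problem and average the two dual potentials. We obtain numbers $s_u$ with
$$|F_u-F_v|^2\le\Lambda^2|h_u-h_v|^2+s_u+s_v,\qquad2\sum_u\pi_us_u\le9\eta_L^2.$$
Taking $u=v$ shows that $s_u\ge0$.

With $e_u$ orthonormal, the map $(\Lambda h_u,\sqrt{s_u}\,e_u)\mapsto F_u$ is therefore 1-Lipschitz. Extend it by Kirszbraun's theorem and project onto the unit ball, obtaining a map $\rho$. Then $H=\rho(\Lambda h,0)$ is an $L$-layer GCN of gain $\Lambda$, and $|F_u-H_u|\le\sqrt{s_u}$. Thus $\|F-H\|\le3\eta_L$ on this graph.

*Step 3: one network for all graphs.* Let $\mathcal N$ be the set of maps $H$ from $L$-types to the unit ball of $\mathbb R^c$ such that $|H(t)-H(t')|^2\le\Lambda^2r(t,t')$ for some $r\in\mathcal R_L$ and all $t,t'$. By Kirszbraun's theorem, these are the GCNs of gain $\Lambda$ with values in that ball. By Lemma 1(c), $\mathcal N$ is convex and compact under pointwise convergence. The squared error on any fixed graph is convex and continuous on $\mathcal N$.

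Take finitely many graphs with features. A positive rational convex combination of their squared errors is the squared error on their disjoint union, with suitably scaled weights. By Step 2, its minimum over $\mathcal N$ is at most $9\eta_L^2$. This extends to all convex combinations by continuity. The minimax theorem gives one $H\in\mathcal N$ with error at most $3\eta_L$ on each of these graphs. By the finite intersection property, one $H$ works for all graphs.

If all $\epsilon_i$ equal $\epsilon$, then (3) gives $\eta_L\le(11T(\epsilon))^L\sqrt{2L}\,\omega(\epsilon)$, and (4) follows. ∎

If the features are finite dimensional, the hidden layers can be made finite dimensional with the same gain and arbitrarily small extra error. The values of each $h_k$ then lie in a compact set, so it suffices to follow each $\rho_k$ by a suitable orthogonal projection.

### 6.2 Optimality of the gain

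Suppose that $\omega(\epsilon)\le q\epsilon$ with $q\ge2$. At fixed depth and accuracy, (4) gives gain $O\big((q\log^Lq)^{L+1}\big)$. The exponent cannot be lowered, even by allowing more layers.

**Proposition 4.** *For every $L$ and every power of two $q\ge2$, there is a message passing model of radius $L$ with $\omega(\epsilon)\le3(L+1)q\epsilon$ such that every GCN $H$ of gain at most $2^{-L}q^{L+1}$, of any depth, has*
$$\operatorname{dist}(F,H)\ge2^{-L}/\sqrt{2L}.$$

*Proof.* Let $\Sigma$ be a symmetric Hadamard matrix of order $q^2$, so that $\|\Sigma\|_2=q$. The features are $(e_a,y/q)/\sqrt2$ with $a\in[q^2]$ and $y\in\{-1,0,1\}$. Define
$$W_{uv}=\Sigma_{a_ua_v}P_{uv},\qquad F=W^Ly.$$
This is a message passing model with values in $[-1,1]$, and $W$ is a contraction.

For a scalar signal $f$, put $g_v=f_ve_{a_v}$. Then $(Wf)_u=\langle\Sigma e_{a_u},(Pg)_u\rangle$, so a rewiring with $\|E\|_2\le\epsilon$ changes $F$ by at most $Lq\epsilon$. A feature perturbation of norm $\epsilon$ changes $y$ by at most $\sqrt2q\epsilon$. It also changes $a$ on a set $\mathcal B$ of mass at most $\epsilon^2$. The latter changes $F$ pointwise by at most $2\sum_{i=0}^LP^i\mathbf 1_{\mathcal B}$, which has norm at most $2(L+1)\epsilon$. Adding these gives the bound on $\omega$.

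Now take nodes $(i,a,s)$ with $0\le i\le L$ and $s=\pm1$. Join $(i-1,a,s)$ to $(i,b,s')$ when $ss'=\Sigma_{ab}$. Set $y=s$ in layer $L$ and $y=0$ elsewhere. The signs telescope along paths, so $F(0,a,s)=2^{1-L}s$.

For a signal $h$, let $o_i(h)$ be the root mean square over $a$ of $|h(i,a,1)-h(i,a,-1)|$. Convolution multiplies these differences by $\Sigma/q^2$ and averages over the adjacent layers. Hence
$$o_i(Ph)\le q^{-1}\max_{|i'-i|=1}o_{i'}(h).$$
Also $o_L(X)=\sqrt2/q$, and $o_i(X)=0$ for $i<L$. Every nonexpansive network has $o_i(h_k)\le o_i(X)+o_i(Ph_{k-1})$. Since $\sqrt2/q+2/q^3\le2/q$, induction on $k$ gives $o_i(h_k)\le2q^{i-L-1}$ at every depth.

Thus $o_0(H)\le2^{1-L}$, whereas $o_0(F)=2^{2-L}$. The root mean square error on layer 0 is at least $2^{-L}$, and this layer has mass $1/(2L)$. ∎

### 6.3 Stability under rewiring alone

In [1] the features are held fixed. To cover a model about which only $\omega^0$ is known, regard its features as abstract labels and encode them by orthonormal vectors. We call such features *one-hot*. The set of labels may be infinite, so this places no restriction on the model. Stability in the features then follows from stability under rewiring.

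**Lemma 4.** *Let $F$ be a local model with one-hot features. For $0<\epsilon\le1$ and $\tau=2\epsilon^{1/(L+1)}$,*
$$\omega(\epsilon)\le3\sqrt{L+3}\;\omega^0\big((L+2)\tau\big)+2\tau.$$

*Proof.* We may assume $\tau\le1$, since $\omega\le2$. Changing the graph costs at most $\omega^0(\epsilon)$, so it remains to change the features on a fixed graph. Scale its weights so that $d_u=\pi_u$.

Let $\mathcal B_0$ be the set where the features differ, which has mass at most $\epsilon^2/2$. Obtain $\mathcal B_k$ from $\mathcal B_{k-1}$ by adding the nodes whose transition probability into $\mathcal B_{k-1}$ exceeds $\tau^2$. Markov's inequality gives
$$\pi(\mathcal B_L)\le(2/\tau^2)^L\epsilon^2/2\le\tau^2/2.$$
Give each node the least index $k$ for which it lies in $\mathcal B_k$, and give index $L+1$ to nodes outside $\mathcal B_L$.

For each of the $L+2$ indices, add an auxiliary node with a loop of weight 1 and a fixed feature. This does not affect the existing outputs. Now delete all edges whose ends have indices differing by at least two. Reattach the weight lost by each node to the auxiliary node of its index, and reduce the auxiliary loops to preserve degrees.

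For each $0\le k<L$, the deleted edges between index $k$ and the complement of $\mathcal B_{k+1}$ contribute at most $\tau$ to $\|E\|_2$, by Cauchy–Schwarz. The total reattached weight is at most $2\pi(\mathcal B_L)\le\tau^2$. So the new edges and the loop changes each contribute at most $\tau$. Hence $\|E\|_2\le(L+2)\tau$.

The original nodes have mass $1/(L+3)$ in the enlarged graph. For either set of features, the rewiring therefore changes their outputs by at most $\sqrt{L+3}\,\omega^0((L+2)\tau)$ in the original norm. After the rewiring, nodes of index $L+1$ are more than $L$ hops from $\mathcal B_0$. By locality, the two outputs on the original nodes then differ only on $\mathcal B_L$, and hence by at most $2\tau$ in norm. Adding these bounds proves the lemma. ∎

Combining the preceding results gives the characterisation.

**Corollary 1.** *Let $F$ be a local model of radius $L$.*

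*(a) $\omega(\epsilon)\to0$ if and only if $F$ is a limit of $L$-layer GCNs in the distance $\operatorname{dist}$.*

*(b) $\omega(\epsilon)=O(\epsilon^a)$ for some $a>0$ if and only if, for some $b>0$, $L$-layer GCNs of gain $O(\eta^{-b})$ approximate $F$ within $\eta$ as $\eta\to0$.*

*(c) With one-hot features, (a) and (b) also hold with $\omega^0$ in place of $\omega$. In particular, suppose that $q\ge1$ and*
$$\|F(\mathcal G,X)-F(\mathcal G_p,X)\|\le q\|E\|_2$$
*for all rewirings. Then for every $0<\eta\le1$, $F$ is within $\eta$ of an $L$-layer GCN of gain at most $C_L(q/\eta)^{(L+1)(L+2)}$, where $C_L$ depends only on $L$.*

*Proof.* The "if" statements follow from Proposition 1, taking $\eta=\epsilon^{1/(b+1)}$ in (b).

For the converse in (a), choose $\epsilon_L$, then $\epsilon_{L-1}$, and so on. The coefficient of $\hat\omega(\epsilon_m)$ in $\eta_L$ depends only on $\epsilon_{m+1},\dots,\epsilon_L$. So $\eta_L$ can be made arbitrarily small, and Theorem 1 applies. The converse in (b) follows from (4).

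For (c), use $\omega^0\le\omega$ and Lemma 4. Under the linear bound, Lemma 4 makes the error in (4) at most $C_L'\,q\,\epsilon^{1/(L+2)}$ for some $C_L'\ge1$. Take $\epsilon=(\eta/(C_L'q))^{L+2}$. ∎

## 7 Discussion

In this work we have characterised the local, cloning invariant models that are stable under edge rewiring. Up to polynomial losses, every such model whose output change scales with $\|E\|_2$ is close to a GCN for which the argument of [1] already gives a guarantee. We have also quantified how loose a guarantee based on products of Lipschitz constants must be. With the best choice of GCN, the stability constant is raised at most to the power $L+1+o(1)$, and this loss can occur.

Our GCNs have general Lipschitz node-wise maps and receive the input at every layer. We bound neither their width nor the weights of perceptrons that realise these maps, and the error is a mean square over nodes. Proposition 2(a) uses rewirings that concentrate weight on fewer edges, so our reduction to unweighted graphs applies only to message passing models. We do not know whether the logarithm in (4) can be removed. It would also be useful to extract the GCN efficiently from a trained model, and to treat models such as sum aggregation that are not cloning invariant.
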